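# The Limits of Estimating Level Sets by Spectral Clustering without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering is known to estimate the components of a density level set consistently, provided low-density points are first removed from the sample. We determine when this truncation can be omitted. For the kernel $\exp(-x^\alpha)$ on $\mathbb R^d$, and for three standard graph Laplacians, the scaling parameter must lie in a narrow window below the typical spacing of the sample. We find both ends of the window, including the constant at the lower end. Outside it, no number of eigenvectors recovers clusters which are joined by a region of positive density. Inside it, the components are recovered, but for every Lipschitz density with such clusters this takes $n^{1-o(1)}$ eigenvectors. The window is non-empty exactly when $\alpha<d$. For the Gaussian kernel, truncation is therefore unavoidable in the plane and avoidable in every higher dimension.

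## 1 Introduction

A common statistical definition of clusters, due to Hartigan (1975), takes them to be the connected components of a level set
$$\mathcal L(\lambda)=\{x\in\mathbb R^d : p(x)\ge\lambda\}$$
of the density $p$ which generated the data. Hofmeyr (2018) estimates these components in two steps. Points with low estimated density are discarded, which opens gaps between the clusters. Spectral clustering with a small scaling parameter, $\sigma_n$, then finds the gaps, because it approximates maximum margin clustering.

Once the gaps exist, many algorithms would find them. A considerably stronger result would be that the eigenvectors of the graph Laplacian of the *whole* sample reveal the level set. A margin argument cannot give this. In an untruncated sample the widest gaps surround isolated points, and maximum margin clustering, which is single linkage, is inconsistent when $d\ge2$ (Hartigan, 1981).

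In this paper we find how far the result can be improved in this direction. Let $\omega_d$ be the volume of the unit ball, and define
$$\sigma_n^\star(\lambda)=\Big(\frac{\log n}{\lambda\,\omega_d\,n}\Big)^{1/d}\Big(\frac2d\log n\Big)^{-1/\alpha}.$$
We first prove lower bounds. If the leading $k_n$ eigenvectors recover the components of $\mathcal L(\lambda)$ without truncation, then
$$n\sigma_n^d\to0,\qquad \liminf_{n\to\infty}\frac{\sigma_n}{\sigma_n^\star(\lambda)}\ge1,\qquad k_n\ge\frac{cn}{(\log n)^{d(d+3)/\alpha}},$$
the last with probability tending to one. These are not worst-case bounds. They hold for each Lipschitz density having two clusters joined by a valley of positive density, even if $k_n$ is chosen by an oracle. The first excludes all scaling parameters used by Hofmeyr (2018). The third shows that the usual choice of one eigenvector per cluster always fails.

We then show that the two conditions on $\sigma_n$ are sharp. If $n\sigma_n^d\to0$ and the limit inferior exceeds one, then the eigenvectors below an explicit eigenvalue threshold recover the components. Here a typical point has no other point within distance $\sigma_n$. The Laplacian detects the density through the radius at which the sample percolates, and the eigenvalue threshold selects the level.

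Section 2 describes earlier work, and Section 3 defines the Laplacians and what is meant by recovery. Section 4 contains the results, with the lower bounds in Sections 4.1 and 4.2 and the matching construction in Sections 4.3 and 4.4. Section 5 discusses their scope.

## 2 Relation to Existing Work

The closest works are Pelletier and Pudlo (2011), who use a fixed scaling parameter, and Hofmeyr (2018), who allows null sequences with $\sigma_n>n^{-1/(d+1)}$. Both truncate the sample. Pelletier and Pudlo ask whether a similar result holds without this step, and suggest letting the scaling parameter vanish. We answer that question for positive levels.

Without truncation, a fixed number of eigenvectors is known to converge, under suitable conditions, to eigenfunctions of an integral or differential operator (von Luxburg et al., 2008; García Trillos and Slepčev, 2018). These results do not cover arbitrary $k_n$, or scaling parameters below the connectivity radius. Little et al. (2020) obtain guarantees by changing the metric and removing noise points. Hashemian (2026) relates diffusion distances to the cluster tree under a metastability condition, which requires fast mixing within clusters and slow leakage between them. We keep the Euclidean metric, and allow the valleys between clusters to be arbitrarily shallow.

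Our proofs borrow several ideas from the study of random media. The link between density levels and percolation radii appears in the analysis of single linkage by Hartigan (1981) and Penrose (1995). That the percolation radius governs the conductivity of a network with rapidly decaying weights is the critical path principle of Ambegaokar et al. (1971), made rigorous for homogeneous Poisson networks by Faggionato (2023). Caputo and Faggionato (2007) study the weights $\exp(-|x-y|^\alpha)$ on a homogeneous Poisson process of fixed intensity. They find a change in the spectral gap at $\alpha=d$, caused by isolated points and pairs, and we use the same traps. We also use Moser iteration with moment bounds in place of ellipticity, following Andres et al. (2015). What is needed here in addition is entrywise control of a spectral projection of rank $n^{1-o(1)}$, in a medium whose conductivity varies by unbounded factors.

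## 3 Graph Laplacians and Spectral Clustering

Let $X_1,\dots,X_n$ be i.i.d. with density $p$ on $\mathbb R^d$, where $d\ge2$. Put $w_{ij}=K(|X_i-X_j|/\sigma)$ for $i\ne j$, $w_{ii}=0$, and $\deg_i=\sum_jw_{ij}$. The unnormalised Laplacian is $\mathbf L=\operatorname{diag}(\deg_i)-(w_{ij})$.

The three Laplacians of Hofmeyr (2018) all have the form $\mathbf M^{-1/2}\mathbf L\mathbf M^{-1/2}$, with $\mathbf M=\operatorname{diag}(m_i)$. The choice $m_i=1$ gives the relaxation of Ratio Cut. The choices $m_i=1+\deg_i$ and $m_i=\deg_i$ give those of Normalised Cut, with and without reflexive edges. All results below hold for all three.

Let $e_1\le\dots\le e_n$ be the eigenvalues, let $\mathbf U$ have corresponding orthonormal eigenvectors as columns, and let $\bar m=n^{-1}\sum_im_i$. Spectral clustering with $k$ eigenvectors represents the data by
$$\Phi(X_i)=(n\bar m/m_i)^{1/2}\,\mathbf U_{i,1:k}.$$
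With this scaling, the constant eigenvector has entries of size one.

Let $D_n^{\rm in}$ be the maximum of $\|\Phi(X_i)-\Phi(X_j)\|$ over pairs in the same component of $\mathcal L(\lambda)$. Let $D_n^{\rm out}$ be the minimum over pairs in different components.

**Definition.** The sequence $(\sigma_n,k_n)$ *recovers the components of* $\mathcal L(\lambda)$ if $D_n^{\rm in}\to0$ in probability and $\mathbb P(D_n^{\rm out}\ge\delta)\to1$ for some $\delta>0$. The number $k_n$ may depend on the data and on $p$.

These are the two properties which Hofmeyr's eigenvector bounds give for the unnormalised Laplacian of the truncated sample. Nothing is required of points outside $\mathcal L(\lambda)$.

## 4 Estimating Level Sets without Truncation

We first fix notation and assumptions, and state the results from percolation theory which we use.

#### Notation and Terminology

We write w.h.p. for "with probability tending to one". The positive constants $c,C$ may change from line to line. Factors $O_P(\cdot)$ and $o_P(\cdot)$ are uniform over the functions for which an inequality is asserted. Cubes are closed and axis-parallel, and $tQ$ is the concentric dilate of a cube $Q$.

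Set $N=n^{1/d}$, $v=n\sigma^d$ and $\tau=v^{-\alpha/d}$. We take the vertex set to be the rescaled sample $\mathcal Y=\{NX_i\}$, so that
$$w_{xy}=\exp(-\tau|x-y|^\alpha),\qquad x\neq y\in\mathcal Y .$$
For $S\subset\mathbb R^d$, let $S_N=\{Nx:x\in S\}$. The *vertices of* $S$ are the points of $\mathcal Y\cap S_N$. A function $\phi$ on $\mathbb R^d$ is identified with the function $\phi(x/N)$ on $\mathcal Y$. We write
$$\|f\|_{t,S}=\Big(\frac1n\sum_{x\in\mathcal Y\cap S_N}|f(x)|^t\Big)^{1/t},$$
omitting $S$ when it is $\mathbb R^d$.

Let $\nu_x=m_x/\bar m$, and let $\mu$ be the probability measure with masses $\nu_x/n$. Its inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$. For $S\subset\mathbb R^d$, $\mu(S)$ is the mass of the vertices of $S$. Define
$$\mathcal E(f,g)=\tfrac1nf^\top\mathbf Lg,\qquad \mathcal E(f)=\mathcal E(f,f),\qquad \Gamma f(x)=\sum_yw_{xy}(f(x)-f(y))^2 .$$
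Then $\|\Gamma f\|_1=2\mathcal E(f)$ and $\Gamma f\le n\mathcal E(f)$.

The operator $H=\nu^{-1}\mathbf L$ satisfies $\langle f,Hg\rangle=\mathcal E(f,g)$. Its eigenvalues are $\bar me_l$, and the coordinates of $\Phi$ are its first $k$ orthonormal eigenfunctions. Let $\Pi$ be the orthogonal projection onto their span, and let $\mathcal F$ be the unit ball of that span. If $\bar me_k\le E\le\bar me_{k+1}$, where $e_{n+1}=\infty$, then for all $f\in\mathcal F$ and all $g$,
$$\mathcal E(f)\le E,\qquad \|Hf\|_\mu\le E,\qquad E\|g-\Pi g\|_\mu^2\le\mathcal E(g).\tag{1}$$
Furthermore,
$$\|\Phi(x)-\Phi(y)\|=\max_{f\in\mathcal F}|f(x)-f(y)|,\qquad \|\Pi g\|_\mu=\Big\|\sum_x\mu_x\,g(x)\Phi(x)\Big\|.\tag{2}$$

Call an edge *short* if $|x-y|\le N\sqrt\sigma$. Let $\mathbf L'$ and $\mathcal E'$ use only the short edges, and put $\mathbf L''=\mathbf L-\mathbf L'$. The Cauchy–Schwarz inequality gives
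$$|\mathbf L''f|^2\le\xi\,\Gamma f,\qquad\text{where }\xi=n\exp(-\sigma^{-\alpha/2}).\tag{3}$$
Expanding edge by edge gives, for any functions $\eta$ and $u$,
$$\mathcal E'(\eta u)=\frac1n\sum_x\eta(x)^2u(x)\mathbf L'u(x)+\frac1n\sum_{\{x,y\}\text{ short}}w_{xy}u(x)u(y)(\eta(x)-\eta(y))^2.\tag{4}$$

Finally, let $R_n(t)=(\log n/(t\omega_d))^{1/d}$. The definition of $\sigma_n^\star$ means that
$$\tau R_n(t)^\alpha=\Big(\frac\lambda t\Big)^{\alpha/d}\Big(\frac{\sigma_n^\star(\lambda)}{\sigma_n}\Big)^{\alpha}\,\frac2d\log n.\tag{5}$$

#### Assumptions on the kernel function, $K$

**AK:** $K(x)=\exp(-x^\alpha)$ for some $\alpha>0$, and $\sigma=\sigma_n$ is a deterministic sequence tending to zero.

#### Assumptions on the density, $p$, and level set $\mathcal L(\lambda)$

**A1:** $p$ is uniformly continuous and $\lambda>0$. The set $\mathcal L(\lambda)$ has finitely many components $A_1,A_2,\dots$, and at least two.

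**A2:** $A_1$ and $A_2$ each contain a point where $p>\lambda$, and they lie in the same component of $\{p>0\}$.

We assume AK and A1 throughout. In particular, $p$ is bounded and vanishes at infinity. Assumption A2 is used only for the lower bounds. It says that two non-degenerate clusters are not already separated by a region of zero density.

#### Facts from continuum percolation

The *$r$-graph* on a set of points joins those at distance at most $r$. Let $\mathcal H_t$ be a Poisson process of intensity $t$ on $\mathbb R^d$. Let $\lambda_c\in(0,\infty)$ be the critical intensity for percolation of its $1$-graph, and put $r_c(t)=(\lambda_c/t)^{1/d}$.

**P1** (Penrose, 2003, Section 10.1). If $r<r_c(t)$, then the diameter of the component of the origin in the $r$-graph on $\mathcal H_t\cup\{0\}$ has an exponential tail.

**P2** (Penrose and Pisztora, 1996; Penrose, 2003, Proposition 10.13). If $r>r_c(t)$, then for large $s$ the following holds with probability at least $1-e^{-cs}$. The $r$-graph on $\mathcal H_t\cap[-s,s]^d$ has a component which comes within distance $r$ of every face, and no other component has diameter $s/2$ or more.

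We transfer these to the sample by Poissonisation. Given $\epsilon\in(0,1)$, take initial segments of $NX_1,NX_2,\dots$ with suitable Poisson lengths. This gives Poisson processes $\mathcal P^-\subset\mathcal P^+$, of intensities $(1\mp\epsilon)p(\cdot/N)$, such that $\mathcal P^+\setminus\mathcal P^-$ is independent of $\mathcal P^-$ and w.h.p. $\mathcal P^-\subset\mathcal Y\subset\mathcal P^+$.

Now let $F$ be compact. By thinning and superposition, if $p>a$ on $F$ we may assume that $\mathcal H_a\cap F_N\subset\mathcal Y$ w.h.p. Similarly, if $p<b$ on $F$ we may assume that $\mathcal Y\cap F_N\subset\mathcal H_b$ w.h.p.

### 4.1 Conductance Bounds for Graph Laplacians

In this subsection we bound from below the energy of any function which separates two clusters. We begin with the estimates which allow the three Laplacians to be treated together. Put $\chi_{xy}=(1+|x-y|)^2e^{-|x-y|^\alpha}$ and $\chi(x)=\sum_{y\in\mathcal Y}\chi_{xy}$.

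**Lemma 1.** *Let $1\le t<\infty$. Then $\|\chi\|_t=O_P(1)$ and $\bar m=O_P(1+v)$. If $nv\to\infty$, then also $\|\nu\|_t=O_P(1+1/v)$, and there are $c,C>0$ such that every fixed Borel set $S$ satisfies*
$$c\int_Sp^2-o_P(1)\le\mu(S)\le C\int_Sp+o_P(1).$$

*Proof.* Conditionally on $X_i$, both $\chi(NX_i)$ and $\deg_i$ are sums of independent, bounded, non-negative variables. Their means are at most $C$ and $Cv$ respectively. By Rosenthal's inequality, their $t$-th moments are at most $C$ and $C(1+v)^t$. Markov's inequality gives the first two claims.

The sum $\sum_i1_S(X_i)\deg_i$ has mean $nv\big(\int K(|y|)\,dy\int_Sp^2+o(1)\big)$. Its variance is $O(n^2\sigma^d+n^3\sigma^{2d})$, which is $o((nv)^2)$ when $nv\to\infty$. Hence $\bar m$ is w.h.p. of order $1$, $1+v$ and $v$ in the three cases, and the bound on $\nu$ follows.

Finally, $\mu(S)$ is a convex combination of the fraction of points lying in $S$ and the fraction of the total degree which they carry. These converge in probability to $\int_Sp$ and $\int_Sp^2/\int p^2$. ∎

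The next lemma compares the supercritical part of the graph with a lattice. Write $\mathcal E_r$ for the part of $\mathcal E$ which comes from edges of length at most $r$.

**Lemma 2.** *Suppose that $p>a>0$ on a compact set $F$, and let $r>r_c(a)$. There is a map $\pi:\mathbb Z^d\cap F_N\to\mathcal Y$, with $\max_z|\pi(z)-z|=O_P(\log n)$, which has the following property. For each cube $Q\subset F$, each $2\le q<2d/(d-2)$, and all $f$,*
$$\Big(\frac1n\sum_{z\in\mathbb Z^d\cap Q_N}|f(\pi(z))-f_Q|^q\Big)^{2/q}\le O_P(1)\,N^2e^{\tau r^\alpha}\mathcal E_r(f),$$
*where $f_Q$ is the average of $f\circ\pi$ over $\mathbb Z^d\cap Q_N$. The factor $O_P(1)$ does not depend on $\sigma$.*

*Proof.* Couple $\mathcal H_a$ below the sample on a neighbourhood of $F$. Call the box $B_j(z)=z+[-2^j,2^j]^d$ *good* if the $r$-graph on $\mathcal H_a\cap B_j(z)$ has exactly one component of diameter at least $2^{j-1}$, and this component, $C_j(z)$, has diameter at least $2^j$. Let $J(z)$ be the least $j\ge1$ such that $B_i(z)$ is good for all $i\ge j$. Choose $\pi(z)\in C_{J(z)}(z)$.

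If $|z-z'|\le1$ and $j\ge\max\{J(z),J(z')\}$, then $B_j(z')\subset B_{j+1}(z)$, and so $C_j(z')\subset C_{j+1}(z)$. Put
$$\rho(z)=2\max_{|z'-z|\le1}2^{J(z')},\qquad B(z)=z+[-\rho(z),\rho(z)]^d.$$
For each lattice neighbour $z'$ of $z$, the points $\pi(z)$ and $\pi(z')$ are therefore joined in the $r$-graph on $\mathcal H_a\cap B(z)$. By P2, $\rho(z)$ has an exponential tail. Hence $\max_z\rho(z)=O_P(\log n)$, and w.h.p. all these paths lie in $\mathcal Y$.

Let $h=f\circ\pi$. Let $I_z$ be $\rho(z)^{-d-1}$ times the sum of $w_{xy}(f(x)-f(y))^2$ over edges in $B(z)$ of length at most $r$. Applying Cauchy–Schwarz along a simple path,
$$|h(z)-h(z')|^2\le e^{\tau r^\alpha}W_zI_z,\qquad W_z=\rho(z)^{d+1}\,|\mathcal H_a\cap B(z)| .$$
The variables $W_z$ are identically distributed and have all moments. For any $x$,
$$\sum_{z:\,x\in B(z)}\rho(z)^{-d-1}\le\sum_z\max\{1,|x-z|_\infty\}^{-d-1}\le C,$$
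and so $n^{-1}\sum_zI_z\le C\mathcal E_r(f)$.

Define $s\in[1,2)$ by $1/s=1/q+1/d$. The Sobolev–Poincaré inequality on a lattice box, followed by Hölder's inequality, bounds the left side of the claim by
$$CN^2\Big(\frac1n\sum_{z\sim z'}|h(z)-h(z')|^s\Big)^{2/s}\le CN^2e^{\tau r^\alpha}\Big(\frac1n\sum_zW_z^{s/(2-s)}\Big)^{(2-s)/s}\mathcal E_r(f).$$
The last average is $O_P(1)$ by Markov's inequality. ∎

**Lemma 3.** *Let $Q_1,Q_2$ be disjoint cubes in one component of $\{p>0\}$. Let $\mathcal C_n$ be the minimum of $\mathcal E(f)$ over functions with $f\ge1$ on the vertices of $Q_1$ and $f\le0$ on those of $Q_2$. Then $\mathcal C_n^{-1}=O_P(N^2e^{\tau r^\alpha})$ for some constant $r$. If $v$ is bounded away from zero, then also $\mathcal C_n^{-1}=O_P\big((n\sigma^{d+2})^{-1}\big)$.*

*Proof.* Join $\frac12Q_1$ to $\frac12Q_2$ by a finite chain of cubes in $\{p>0\}$, in which consecutive interiors overlap. Apply Lemma 2 to their union, with $q=2$. Each overlap contains at least $cn$ lattice points after rescaling. The squared difference between consecutive averages $f_Q$ is therefore at most $O_P(1)N^2e^{\tau r^\alpha}\mathcal E(f)$. W.h.p. the first average is at least one and the last is at most zero. This proves the first claim.

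Suppose now that $v\ge v_0>0$. Take a uniformly random subsample of size $n'=\lfloor v_0\sigma^{-d}\rfloor\le n$, and let $\mathcal C'$ be the corresponding minimum for this subsample, with the same $\sigma$. Its value of $\tau$ is bounded, so the first claim gives $1/\mathcal C'=O_P(\sigma^{-2})$.

The minimiser for the full sample remains feasible on the subsample, and each edge is retained with probability at most $(n'/n)^2$. Hence
$$\mathbb E[n'\mathcal C'\mid\mathcal Y]\le(n'/n)^2\,n\,\mathcal C_n .$$
Thus $\mathcal C'\le O_P(n'/n)\,\mathcal C_n$, and the second claim follows. ∎

### 4.2 Lower Bounds for Spectral Clustering without Truncation

We first rule out all scaling parameters at or above the spacing of the sample. The idea is that a spectral subspace whose elements are flat on a cluster is almost orthogonal, in energy, to every smooth function supported there. This leaves too little energy to separate the clusters.

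**Theorem 4.** *Assume A2. If $(\sigma_n,k_n)$ recovers the components of $\mathcal L(\lambda)$, then $n\sigma_n^d\to0$.*

*Proof.* Suppose not, and pass to a subsequence on which $v\ge v_0>0$. Put $s_n=n\sigma^{d+2}$ and $E=\bar me_{k_n}$, and fix cubes $Q_1\subset A_1$ and $Q_2\subset A_2$. Taking expectations shows that $\mathcal E(\phi)=O_P(s_n)$ for each fixed Lipschitz function $\phi$. Also $\xi=o(s_n)$, since $\sigma\to0$.

*Step 1: $E=O_P(s_n)$.* Take a Lipschitz function $\phi:\mathbb R^d\to[0,1]$ which equals one on a subcube of $Q_1$ and zero on another. Since $\Pi\phi\in\mathcal F$, it varies by at most $D_n^{\rm in}=o_P(1)$ on $Q_1$. By Lemma 1, $\|\phi-\Pi\phi\|_\mu\ge c$ w.h.p. The last inequality of (1) now gives the claim.

By (1) and (3), it follows that for $f\in\mathcal F$,
$$\|\mathbf Lf\|_1=\langle|Hf|,1\rangle=O_P(s_n),\qquad \|\mathbf L''f\|_1\le(2\xi E)^{1/2}=o_P(s_n).$$

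*Step 2: if $\phi$ is Lipschitz and supported in $\frac14Q_l$, for $l\in\{1,2\}$, then $\mathcal E(f,\phi)=o_P(s_n)$ for $f\in\mathcal F$.* Let $u$ be $f$ minus its value at some vertex of $Q_l$, so that $|u|\le D_n^{\rm in}$ on $Q_l$. Let $\eta:\mathbb R^d\to[0,1]$ be Lipschitz, equal to one on $\frac12Q_l$, and supported in $\frac34Q_l$. For large $n$, every short edge meeting the support of $\eta$ lies in $Q_l$. So (4) gives
$$\mathcal E'(\eta u)\le D_n^{\rm in}\|\mathbf L'f\|_1+(D_n^{\rm in})^2\mathcal E(\eta)=o_P(s_n).$$
Short edges meeting the support of $\phi$ lie in $\frac12Q_l$. Therefore
$$|\mathcal E'(f,\phi)|=|\mathcal E'(\eta u,\phi)|\le\big(\mathcal E'(\eta u)\,\mathcal E(\phi)\big)^{1/2}=o_P(s_n).$$
The remaining edges contribute at most $\|\phi\|_\infty\|\mathbf L''f\|_1=o_P(s_n)$.

*Step 3.* For $l=1,2$, take a non-zero Lipschitz function $\phi_l\ge0$ supported in $\frac14Q_l$, and put
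$$\psi=\frac{\phi_1}{\langle\phi_1,1\rangle}-\frac{\phi_2}{\langle\phi_2,1\rangle}.$$
The denominators are w.h.p. bounded below, by Lemma 1. By (2), $\|\Pi\psi\|_\mu$ is the distance between weighted averages of $\Phi$ over $Q_1$ and over $Q_2$. It is therefore w.h.p. at least $\delta-2D_n^{\rm in}$.

Let $f=\Pi\psi/\|\Pi\psi\|_\mu$. Since $H$ commutes with $\Pi$, Step 2 gives
$$\mathcal E(f)=\mathcal E(f,\psi)/\|\Pi\psi\|_\mu=o_P(s_n).$$
On the other hand, $\langle f,\psi\rangle=\|\Pi\psi\|_\mu$, and so w.h.p.
$$\min_{Q_1}f-\max_{Q_2}f\ge\delta-4D_n^{\rm in}\ge\delta/2 .$$
Thus $\mathcal E(f)\ge\delta^2\mathcal C_n/4$, which contradicts Lemma 3. ∎

**Remark.** Theorem 4 holds for every kernel admitted by Hofmeyr (2018). Those kernels are positive and non-increasing, and satisfy $K(x)\le Ae^{-x^\alpha}$. One need only replace $e^{\tau r^\alpha}$ by $1/K(r/(N\sigma))$ in Lemmas 2 and 3, and $\xi$ by $nK(\sigma^{-1/2})$.

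The other two bounds come from the isolated points which maximum margin clustering would separate. Any initial segment of the spectrum which is long enough to distinguish the clusters must also distinguish these points.

**Theorem 5.** *Assume A2, and suppose that $(\sigma_n,k_n)$ recovers the components of $\mathcal L(\lambda)$. Then*
$$\liminf_{n\to\infty}\sigma_n/\sigma_n^\star(\lambda)\ge1,$$
*and consequently $\alpha<d$. If $p$ is Lipschitz, then w.h.p. $k_n\ge cn(\log n)^{-d(d+3)/\alpha}$.*

*Proof.* By Theorem 4, $\tau\to\infty$. Take $E,Q_1,Q_2$ as in the previous proof. By (2), w.h.p. some $f\in\mathcal F$ has $\min_{Q_1}f-\max_{Q_2}f\ge\delta/2$. So (1) and Lemma 3 give $E^{-1}=O_P(N^2e^{\tau r^\alpha})$.

For $R\ge1$, an *$R$-trap* is a pair of vertices which are within distance one of each other, and at distance more than $R$ from all other vertices. Distinct traps are disjoint. For a trap $S$, the masses $m_x$ sum to at least $e^{-\tau}$. The edges leaving $S$ have total weight at most $2e^{-(\tau-1)R^\alpha}\max\chi$. Hence, by (1),
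$$\frac{\|1_S-\Pi1_S\|_\mu^2}{\|1_S\|_\mu^2}\le O_P(1)\,\bar m\,N^2\,(\max\chi)\exp\big(\tau(r^\alpha+1)-(\tau-1)R^\alpha\big).$$
By Lemma 1, $\bar m=O_P(1)$, and $\max\chi=O_P(n^{1/t})$ for every $t$. Suppose that
$$R\to\infty\qquad\text{and}\qquad\tau R^\alpha\ge\theta\log n\ \text{ for some }\theta>2/d.\tag{6}$$
The exponent above is then $-(1-o(1))\tau R^\alpha$. So, uniformly over $R$-traps,
$$\|1_S-\Pi1_S\|_\mu=o_P(1)\,\|1_S\|_\mu.\tag{7}$$

Next we count traps. Suppose that $t_1\le p\le t_2$ on a ball $B$ of radius $\rho$, with $N\rho\ge R+1$. Pack $B_N$ with at least $cn\rho^dR^{-d}$ disjoint balls of radius $R+1$. When $\mathcal P^-\subset\mathcal Y\subset\mathcal P^+$, such a ball contains a trap if $\mathcal P^-$ has exactly two points within $\frac12$ of its centre, and $\mathcal P^+$ has no other point in it. These events are independent, and their expected number is at least
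$$cn\rho^dR^{-d}\,t_1^2\exp\big(-(1+\epsilon)t_2\omega_d(R+1)^d\big).\tag{8}$$
If (8) tends to infinity, then w.h.p. there are at least half this many traps.

Suppose that the first claim fails. By (5), there is $b>\lambda$ such that $R=R_n(b)$ satisfies (6) along a subsequence. Follow a ray from a point of $A_1$ where $p>\lambda$, until $p$ first falls to a value just above $\lambda$. This gives a ball $B\subset A_1$ on which $\lambda\le p\le t_2$, for some $t_2<b$. Choose $\epsilon$ with $(1+\epsilon)t_2<b$. Then (8) grows as a positive power of $n$, so w.h.p. $A_1$ contains two traps, $S$ and $S'$.

The function $g=1_S/\langle1_S,1\rangle-1_{S'}/\langle1_{S'},1\rangle$ has $\|g\|_\mu\ge2$. So (7) gives $\|\Pi g\|_\mu\ge2-o_P(1)$. But (2) gives $\|\Pi g\|_\mu\le D_n^{\rm in}$, a contradiction. This proves the first claim. Since $n\sigma_n^\star(\lambda)^d$ is a constant multiple of $(\log n)^{1-d/\alpha}$, Theorem 4 now forces $\alpha<d$.

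Finally, let $p$ have Lipschitz constant $\kappa$. Take $R=(2\log n)^{1/\alpha}$, which satisfies (6), and put $t=R^{-d}$. For large $n$ there is a point where $p=2t$, and $t\le p\le3t$ on the ball of radius $t/\kappa$ around it. By (8), there are w.h.p. at least $cnt^{d+3}$ traps. Their normalised indicators $g_S$ are orthonormal. Therefore, by (7), w.h.p.
$$k_n=\operatorname{tr}\Pi\ge\sum_S\|\Pi g_S\|_\mu^2\ge cnt^{d+3}.\qquad∎$$

### 4.3 Eigenvector Bounds below the Spacing of the Sample

For the remainder of Section 4 we assume that
$$n\sigma_n^d\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\sigma_n/\sigma_n^\star(\lambda)>1.\tag{9}$$
By (5), we can fix $a_0\in(0,\lambda)$, $\theta\in(0,2/d)$ and $q>2$ such that, for large $n$,
$$\tau R_n(a_0)^\alpha\le\theta\log n,\qquad 1-2/q+\theta<2/d.\tag{10}$$
In particular $\tau\to\infty$, $\tau=o(\log n)$ and $q<2d/(d-2)$. Lemma 1 applies in full, and gives $\|\nu\|_t=O_P(\tau^{d/\alpha})$.

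Our first aim is to extend Lemma 2 to all vertices. For this we need a local form of the connectivity threshold for geometric graphs. The half-ball argument in the proof is standard (Penrose, 2003, Chapter 13).

**Lemma 6.** *Suppose that $p>a_0$ on a cube $Q$, and let $R=R_n(a_0)$ and $\ell=\log^2n$. W.h.p., every vertex $x$ of $Q$ is joined to every vertex within distance $\ell$ of it by a path of the $R$-graph lying in $x+[-3\ell,3\ell]^d$.*

*Proof.* Choose $a>a_0$ such that $p>a$ on a neighbourhood of $Q$. A set of volume $V$ within distance $O(\ell)$ of $Q_N$ contains no vertex with probability at most $e^{-aV}$.

Suppose that a component of the $R$-graph has diameter at most $\ell$, and comes within distance $\ell$ of $Q_N$. Order its points by their first coordinate. The open half-balls of radius $R$ to the left of the first point and to the right of the last are disjoint and empty. Each contains a half-ball of radius $R-\sqrt d$ centred at a lattice point. A union bound over the two centres bounds the probability of such a component by
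$$n(\log n)^C\exp\big(-a\omega_d(R-\sqrt d)^d\big)=n^{1-a/a_0+o(1)}\to0.$$

Now tile space by cells of side $R/(2\sqrt d)$. Vertices in the same cell, or in cells sharing a face, are adjacent in the $R$-graph. Any $j$ given cells near $Q_N$ are all empty with probability at most $n^{-cj}$. Hence there is a constant $j_0$ such that w.h.p., for every $x\in Q_N$, fewer than $j_0$ of the cells contained in $x+[-3\ell,3\ell]^d$ are empty.

In this box of cells, a *layer* is the set of cells with one given coordinate. Call it *full* if it has no empty cell. Every direction has a full layer, and full layers in different directions intersect. So the vertices in all full layers are connected within the box.

From any vertex within distance $\ell$ of $x$, there is a path which reaches distance $\ell/2$ from its start. Stopped when it first does so, it lies in the box. It visits at least $c\ell/R>j_0$ layers in some direction, and one of these is full. ∎

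**Lemma 7.** *Suppose that $p>a_0$ on a cube $Q$, and let $r>r_c(\min_Qp)$. With $f_Q$ as in Lemma 2, all $f$ satisfy*
$$\|f-f_Q\|_{q,Q}^2\le O_P(1)\,N^2e^{\tau r^\alpha}\mathcal E'(f).$$

*Proof.* For large $n$, all edges of length at most $\max\{r,R_n(a_0)\}$ are short. Assign each vertex $x$ of $Q$ to a nearest point $z(x)$ of $\mathbb Z^d\cap Q_N$, and put $\hat f(x)=f(\pi(z(x)))$. The number of vertices assigned to a given lattice point has bounded moments of every order. Hölder's inequality, and Lemma 2 with an exponent slightly larger than $q$, therefore give the required bound for $\|\hat f-f_Q\|_{q,Q}^2$.

Join each $x$ to $\pi(z(x))$ by a simple path from Lemma 6. W.h.p. every unit lattice cell near $Q_N$ contains at most $\log n$ vertices. So each path has at most $(\log n)^C$ edges, and each edge is used by at most $(\log n)^C$ paths. By (10), every edge used has weight at least $n^{-\theta}$. Thus
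$$\|f-\hat f\|_{q,Q}^2\le n^{-2/q}\sum_x|f(x)-\hat f(x)|^2\le(\log n)^Cn^{1-2/q+\theta}\,\mathcal E'(f).$$
By (10), this is at most $N^2\mathcal E'(f)$ for large $n$. ∎

We also need test functions whose energy nearly matches this bound. We obtain them by making smooth functions constant on subcritical components, in the spirit of critical path analysis.

**Lemma 8.** *Suppose that $p<b$ on a compact set $F$, and let $0<r<r_c(b)$. There are a map $\zeta:\mathcal Y\to\mathcal Y$ and a function $G\ge0$, with $\|G\|_t=O_P(1)$ for all $t<\infty$, such that w.h.p. the following hold. First, $|\zeta(x)-x|\le\log^2n$ for all $x$. Second, for every $\Lambda$-Lipschitz function $\phi$ which is locally constant outside $F$, the function $\tilde\phi(x)=\phi(\zeta(x)/N)$ satisfies*
$$\Gamma\tilde\phi\le\Lambda^2N^{-2}e^{-\tau r^\alpha}G.$$

*Proof.* Let $F^+$ be a compact neighbourhood of $F$ on which $p<b$. Let $\zeta$ send each component of the $r$-graph on the vertices of $F^+$ to one of its members, and let it fix all other vertices. Put $\Delta(x)=|\zeta(x)-x|$. The coupling with $\mathcal H_b$, the Mecke formula and P1 show that $\|\Delta\|_t=O_P(1)$ for all $t$, and that w.h.p. $\max\Delta\le\log^2n$.

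If $|x-y|\le r$, then $\tilde\phi(x)=\tilde\phi(y)$. Indeed, if both are vertices of $F^+$, then $\zeta(x)=\zeta(y)$. Otherwise $\zeta(x)/N$ and $\zeta(y)/N$ lie in a common ball disjoint from $F$, on which $\phi$ is constant.

If $|x-y|>r$ and $\tau\ge1$, then $w_{xy}\le e^{-(\tau-1)r^\alpha}e^{-|x-y|^\alpha}$. So the stated inequality holds with
$$G(x)=e^{r^\alpha}\sum_y\chi_{xy}\,(1+\Delta(x)+\Delta(y))^2.$$
By Jensen's inequality,
$$G(x)^t\le C\chi(x)^{t-1}\sum_y\chi_{xy}(1+\Delta(x)+\Delta(y))^{2t}\le C\sum_y\chi_{xy}\big(1+\chi(x)^{2t-2}+\Delta(x)^{4t}+\Delta(y)^{4t}\big).$$
Since $\chi_{xy}$ is symmetric, $\|G\|_t^t\le C\|\chi\cdot(1+\chi^{2t-2}+\Delta^{4t})\|_1$. This is $O_P(1)$ by Lemma 1 and Cauchy–Schwarz. ∎

Now fix $\lambda_0\in(0,\lambda)$, and choose the number of eigenvectors by
$$E=n^{-2/d}K\Big(\frac1{\sigma_n}\Big(\frac{\lambda_c}{n\lambda_0}\Big)^{1/d}\Big)=N^{-2}e^{-\tau r_c(\lambda_0)^\alpha},\qquad k_n=\#\{l:\bar me_l\le E\}.\tag{11}$$
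On a small cube, the radii in Lemmas 7 and 8 can be taken almost equal. Moser iteration then loses only an arbitrarily small power of $e^\tau$, which leads to the following entrywise bound.

**Proposition 9.** *Under (9) and (11), every $x_0\in\mathcal L(\lambda)$ is the centre of a cube whose vertices have images under $\Phi$ of diameter $O_P(e^{-c\tau})$, for some $c>0$.*

*Proof.* Let $\gamma=\sqrt{q/2}>1$, and let $\gamma'=\gamma/(\gamma-1)$ be its conjugate exponent. Since $p(x_0)>\lambda_0$, we can choose $0<r_-<r_c(p(x_0))<r_+$ so close together that
$$\gamma'(r_+^\alpha-r_-^\alpha)<r_c(\lambda_0)^\alpha-r_+^\alpha.\tag{12}$$
Take a cube $Q$ centred at $x_0$, on which $p>a_0$ and $r_-<r_c(p)<r_+$. Put $T=N^2e^{\tau r_+^\alpha}$ and $\varepsilon=(TE)^{1/2}<1$.

Given $f\in\mathcal F$, let $g_0=f-f_Q$, and $g_i=(TH)^if$ for $i\ge1$. By (1), $T\mathcal E(g_i)\le\varepsilon^2$ for all $i$, and $\|g_i\|_\mu\le\varepsilon$ for $i\ge1$. We have $T\mathbf Lg_i=\nu g_{i+1}$. By (3), $T|\mathbf L''g_i|\le(Tn\xi)^{1/2}\varepsilon$, and $Tn\xi\to0$ because $\sigma\le1/N$ for large $n$. So eventually
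$$T|\mathbf L'g_i|\le\nu|g_{i+1}|+\varepsilon\qquad\text{for all }i\ge0.\tag{13}$$
For $0\le j\le J:=\lceil\log_\gamma\log n\rceil$, define
$$Q^{j}=\Big(\frac14+\frac1{4(j+1)}\Big)Q,\qquad M_j=\max\Big\{\varepsilon,\ \sup_{i\ge0}\|g_i\|_{2\gamma^{j+1},\,Q^{j}}\Big\}.$$

*The initial bound.* By Lemma 7 there are constants $c_i$, with $c_0=0$, such that $\|g_i-c_i\|_{q,Q}=O_P(\varepsilon)$. For $i\ge1$, Hölder's inequality gives
$$|c_i|\,\mu(Q)^{1/2}\le\|g_i\|_\mu+\|\nu\|_{q/(q-2)}^{1/2}\,\|g_i-c_i\|_{q,Q}.$$
Since $2\gamma\le q$, Lemma 1 yields $M_0=O_P(\tau^{d/\alpha}\varepsilon)$.

*The iteration.* For $j<J$, take a $C(j+1)^2$-Lipschitz function with values in $[0,1]$, which equals one on $Q^{j+1}$, vanishes outside $Q^j$, and changes only in the middle third of the gap between them. Let $\eta_j$ be its modification from Lemma 8, with $F=Q$ and $r=r_-$.

The gaps have width at least $cJ^{-2}$, which is much larger than $\sqrt\sigma+N^{-1}\log^2n$. So $\eta_j=1$ on $Q^{j+1}$, and every short edge meeting the support of $\eta_j$ lies in $Q^j$.

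Let $\beta=\gamma^j$ and $u=|g_i|^\beta$. Convexity of $t\mapsto|t|^\beta$ gives $\mathbf L'u\le\beta|g_i|^{\beta-1}|\mathbf L'g_i|$. Using (4), the bound $2u(x)u(y)\le u(x)^2+u(y)^2$, and then (13) and Hölder's inequality, we get
$$\begin{aligned}T\mathcal E'(\eta_ju)&\le\Big\|\,\beta|g_i|^{2\beta-1}(\nu|g_{i+1}|+\varepsilon)+|g_i|^{2\beta}\,T\,\Gamma\eta_j\Big\|_{1,Q^j}\\&\le\Big(\beta(\|\nu\|_{\gamma'}+1)+C(j+1)^4e^{\tau(r_+^\alpha-r_-^\alpha)}\|G\|_{\gamma'}\Big)M_j^{2\beta}.\end{aligned}$$

The function $\eta_ju$ vanishes on the vertices of $Q\setminus\frac12Q$, of which there are w.h.p. at least $cn$. The centring constant in Lemma 7 can therefore be dropped, and so
$$\|g_i\|_{q\beta,\,Q^{j+1}}^{2\beta}\le\|\eta_ju\|_{q,Q}^2\le O_P(1)\,T\mathcal E'(\eta_ju).$$
Since $q\beta=2\gamma^{j+2}$, we obtain
$$M_{j+1}\le\big(\Xi\,\gamma^j(j+1)^4\big)^{1/(2\gamma^j)}M_j,\qquad 1\le\Xi=O_P\big(\tau^{d/\alpha}e^{\tau(r_+^\alpha-r_-^\alpha)}\big),$$
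where $\Xi$ depends on neither $j$ nor $f$.

*Conclusion.* Multiplying these inequalities gives $M_J\le C\,\Xi^{\gamma'/2}M_0$. As $\gamma^J\ge\log n$, the maximum of $|g_0|$ over the vertices of $\frac14Q$ is at most $n^{1/(2\gamma^{J+1})}M_J\le eM_J$. This is at most
$$O_P(\tau^C)\exp\Big(\frac\tau2\Big[\gamma'(r_+^\alpha-r_-^\alpha)-\big(r_c(\lambda_0)^\alpha-r_+^\alpha\big)\Big]\Big),$$
uniformly over $f\in\mathcal F$. The result follows from (12) and (2). ∎

### 4.4 Consistently Estimating Level Set Components without Truncation

We can now show that the conditions on $\sigma_n$ in Theorems 4 and 5 cannot be improved. The eigenvectors also identify the low-density points which truncation would have removed.

**Theorem 10.** *Let $\sigma_n$ satisfy (9), let $0<\lambda_0<\lambda$, and define $k_n$ by (11). Then:*

1. *$D_n^{\rm in}\to0$ in probability, and $\max\{\|\Phi(X_i)\|:X_i\in\mathcal L(\lambda)\}=O_P(1)$.*
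2. *If the components of $\mathcal L(\lambda)$ lie in distinct components of $\mathcal L(\lambda_0)$, then $D_n^{\rm out}\ge2-o_P(1)$.*
3. *For every $B<\infty$, the points with $p(X_i)<\lambda_0$ and $\|\Phi(X_i)\|\le B$ have total $\mu$-mass $o_P(1)$.*
4. *$k_n=o_P(n)$.*

*In particular, $(\sigma_n,k_n)$ recovers the components of $\mathcal L(\lambda)$ for every $\lambda_0<\lambda$ sufficiently close to $\lambda$.*

*Proof.* *Part 1.* Cover a component $A_l$ by the interiors of finitely many cubes from Proposition 9, centred in $A_l$, and let $V_l$ be the union of these interiors. The cubes can be shrunk, so $V_l$ may be taken inside any given neighbourhood of $A_l$. The set $V_l$ is connected, and w.h.p. each non-empty intersection of two of the interiors contains a sample point. So $\Phi$ has diameter $o_P(1)$ on $V_l$.

By (2), the $\mu$-average of $\Phi$ over $V_l$ has norm at most $\mu(V_l)^{-1/2}$. This is $O_P(1)$ by Lemma 1, which proves part 1.

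*Part 2.* Let $\phi$ be Lipschitz, and locally constant outside a compact subset of $\{p<\lambda_0\}$. Lemma 8 applies with some $r>r_c(\lambda_0)$. It gives $\mathcal E(\tilde\phi)=o_P(E)$ and $\max|\tilde\phi-\phi|=o_P(1)$. By (1),
$$\|\phi-\Pi\phi\|_\mu=o_P(1).\tag{14}$$

Suppose that $A_l$ and $A_{l'}$ lie in different components of the compact set $\mathcal L(\lambda_0)$. Then $\mathcal L(\lambda_0)$ is a disjoint union of compact sets $F\supset A_l$ and $F'\supset A_{l'}$. Take a compactly supported Lipschitz function $\phi:\mathbb R^d\to[-1,1]$ which equals $1$ near $F$ and $-1$ near $F'$. We may assume that $\phi=1$ on $V_l$ and $\phi=-1$ on $V_{l'}$.

The function $\Pi\phi$ belongs to $\mathcal F$, so it varies by $o_P(1)$ on each of these two sets. Both sets have mass bounded below w.h.p. By (14), $\Pi\phi$ is therefore uniformly $1+o_P(1)$ on $V_l$, and $-1+o_P(1)$ on $V_{l'}$. Part 2 follows from (2).

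*Part 3.* Every point of $\{p<\lambda_0\}$ is the centre of a cube $Q$ such that $2Q\subset\{p<\lambda_0\}$ and, by Lemma 1, w.h.p. $\mu(2Q)\le(2B)^{-2}$. Take a Lipschitz function $\phi:\mathbb R^d\to[0,1]$ which equals one on $Q$ and is supported in $2Q$. At a vertex $x$ of $Q$ with $\|\Phi(x)\|\le B$, we have $\phi(x)=1$ and
$$|\Pi\phi(x)|\le\|\phi\|_\mu\|\Phi(x)\|\le\tfrac12 .$$
By (14), such vertices have mass $o_P(1)$. Finitely many of these cubes cover all of $\{p<\lambda_0\}$ except a set of arbitrarily small probability, and Lemma 1 bounds the mass of that set.

*Part 4.* Tile the rescaled space by cells of a fixed side $h$, and choose one vertex in each occupied cell. If $f\neq0$ vanishes at the chosen vertices, then comparing each vertex with the chosen one in its cell gives
$$\|f\|_\mu^2\le(\max\nu)\,e^{\tau(h\sqrt d)^\alpha}\mathcal E(f)=o_P(N^2)\,\mathcal E(f).$$
Here we used $\tau=o(\log n)$, and $\max\nu\le n^{1/t}\|\nu\|_t$ with $t$ large. So w.h.p. every such $f$ has Rayleigh quotient greater than $E$. By the min–max principle, $k_n$ is then at most the number of occupied cells.

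For any cube $Q$, that number is at most $n\big(h^{-d}\operatorname{vol}(Q)+\mathbb P(X_1\notin Q)+o_P(1)\big)$. Taking first $Q$ and then $h$ large proves part 4.

Finally, the compact sets $\mathcal L(\lambda_0)$ decrease to $\mathcal L(\lambda)$ as $\lambda_0\uparrow\lambda$. They therefore eventually lie in any given union of disjoint open neighbourhoods of the $A_l$, and the hypothesis of part 2 then holds. ∎

**Remark.** When $\alpha<d$, the single choice $\sigma_n=n^{-1/d}/\log\log n$ satisfies (9) at every level and for every density. One eigendecomposition then contains the clusters at all levels, and higher levels are reached by keeping more eigenvectors. The constant $\lambda_c$ is needed only to say which level a given eigenvalue threshold represents.

## 5 Discussion

We have determined when the truncation step can be removed from the consistency theory of spectral clustering for level sets. For clusters joined by a region of positive density, and apart from the boundary case $\liminf\sigma_n/\sigma_n^\star(\lambda)=1$, it can be removed if and only if (9) holds. For Lipschitz densities, the number of eigenvectors required then rises from one per cluster to between $n/(\log n)^{C}$ and $o(n)$. The window is only logarithmically wide, so Theorem 10 marks the limit of what is possible and is not proposed as a practical algorithm.

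The results concern deterministic null sequences $\sigma_n$ and convergence in probability. The lower bounds use the requirement that *all* points of a cluster collapse together, while distinct clusters stay a fixed distance apart. They do not address procedures which rescale or otherwise transform the representation, or which may misplace a vanishing fraction of the points. Finding the window for these weaker goals remains open.
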